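# Functional local linear relative-error regression: optimal rates in every Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained from the differentiability of the regression operator when the regressor lies in an arbitrary infinite-dimensional Banach space. Suppose that the operator has smoothness $s>1$ and that the design has covering numbers of order $h^{-d}$. The minimax excess relative error is then $n^{-2s_*/(2s_*+d)+o(1)}$, where $s_*=\min\{s,2,1+d(1-1/p)\}$ and $p$ is the supremum of the Rademacher types of the space. For covering numbers of order $\exp(h^{-d})$, the rate is $(\log n)^{-2\min(s,2)/d}$ if $p>1$ and $(\log n)^{-2/d}$ if $p=1$. So the kernel rate can be improved if and only if the space has nontrivial type. We also find the best exponent of linear smoothers in every space. It depends on a different invariant, the Euclidean distortion of finite-dimensional subspaces, and it can be strictly worse. The upper bounds allow responses missing at random and need only four inverse moments.

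**Keywords.** Functional data analysis; Local linear estimate; Relative error; Missing at random; Minimax rate; Rademacher type.

**Subject classifications.** Primary: 62G08. Secondary: 62R10, 62G35, 46B07.

## 1. Introduction

Consider $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y>0$ and $X$ has law $\mu$ on a separable real Banach space $\mathcal F$. Put $g_\gamma(x)=\mathbb E[Y^{-\gamma}\mid X=x]$. The mean squared relative error is minimized by $R=g_1/g_2$, and a predictor $f$ has excess error

$$\mathcal E(f)=\mathbb E\Big(\frac{Y-f(X)}{Y}\Big)^2-\mathbb E\Big(\frac{Y-R(X)}{Y}\Big)^2=\int g_2\,(f-R)^2\,d\mu .$$

Demongeot et al. (2016) estimated $R$ by a kernel method. Chahad et al. (2017) used a local linear fit in order to reduce the bias, and Chahad (2019) allowed missing responses. Their bounds are of the same order as those of the kernel method, and the thesis ends by asking for a quantification of the gain. We ask this question for all estimators at once: in which spaces does differentiability improve the rate, and by how much?

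Functional local linear estimators go back to Baíllo and Grané (2009), Barrientos-Marin et al. (2010) and Berlinet et al. (2011), who raise the question of minimax optimality. Further bias analyses are due to Ferraty and Nagy (2022) and Birke and Greger (2025). Jirak et al. (2025) obtain polynomial upper bounds for supersmooth operators on a Hilbert space, and Mas (2012) gives pointwise lower bounds. The closest statistical result is that of Meister (2016). Under exponential entropy he finds the minimax rate $(\log n)^{-2s/d}$ for $s\le1$, and he points out the difficulty of going further. For sets of Minkowski dimension $d$ in a fixed Euclidean space, the classical exponent $2s/(2s+d)$ holds for all $s$ (Nakada and Imaizumi, 2020).

The closest geometric results concern linear functionals. Type controls their shattering dimension (Mendelson and Schechtman, 2004). The exponent $1-1/p+1/d$ appears in the entropy of convex hulls (Carl et al., 1999).

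We treat every $s>1$ and every infinite-dimensional $\mathcal F$. For covering numbers $h^{-d}$, the classical exponent holds with $s$ replaced by an effective smoothness. Its values in the usual spaces are as follows.

| Space | Best estimator | Best linear smoother |
|---|---|---|
| $C[0,1]$, $L^1$ | $1$ | $1$ |
| $L^r$, $1<r\le2$ | $\min\{s,2,1+d-d/r\}$ | $\min\{s,2,1+d-d/r\}$ |
| $L^r$, $2<r<\infty$ | $\min\{s,2,1+d/2\}$ | $\min\{s,2,1+d/r\}$ |

Section 2 defines the estimators. Section 3 gives the optimal rate, and Section 4 treats linear smoothers. Section 5 shows that the gain is invisible to pointwise and uniform criteria. Section 6 concludes, and the proofs are in the Appendix.

## 2. The model and its estimates

We observe $X_i$ and an indicator $\delta_i$, and we see $Y_i$ only when $\delta_i=1$. The triples $(X_i,Y_i,\delta_i)$ are i.i.d.

For $s>1$ and $k=\lceil s\rceil-1$, let $\mathcal C^s(L)$ be the class of $k$ times Fréchet differentiable maps $f:\mathcal F\to\mathbb R$ such that, in operator norm,

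$$\|D^lf(x)\|\le L\quad(0\le l\le k),\qquad \|D^kf(x)-D^kf(x')\|\le L\|x-x'\|^{s-k}.$$

We put $\sigma=\min(s,2)$, so that $\mathcal C^s(L)\subset\mathcal C^\sigma(L)$.

**A multiscale local linear estimate.** Let $S$ be a compact set carrying $\mu$. For $j\ge0$, let $Z_j\subset S$ be a $2^{-j}$-net of $S$ of minimal size. Fix $J$. Let $z_J(x)$ be the point of $Z_J$ nearest to $x$, and let $z_{j-1}(x)$ be the point of $Z_{j-1}$ nearest to $z_j(x)$. Ties are broken in a fixed order. Let $\mathcal G_J$ be the class of functions

$$g(x)=a_{z_J(x)}+\sum_{j=0}^J\beta_{j,z_j(x)}\big(x-z_J(x)\big),\tag{2.1}$$

where $|a_z|\le L$, $\beta_{j,z}\in\mathcal F^*$ and $\|\beta_{j,z}\|\le2L\,2^{-j(\sigma-1)}$. The first estimate solves the convex problem

$$\widetilde R\in\arg\min_{g\in\mathcal G_J}\sum_{i=1}^n\delta_i\Big(\frac{Y_i-g(X_i)}{Y_i}\Big)^2 .$$

It is affine on each cell, and nearby cells share the coarse components of their slopes. The idea of coding derivatives by their increments comes from Kolmogorov and Tikhomirov (1959).

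**A robust estimate for unknown designs.** The second estimate uses neither $S$ nor its dimension. It is a median-of-means procedure in the manner of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Take $n$ even, and let $n_0\ge0$ be the number of outliers to be tolerated.

Equip $\mathcal C^\sigma(L)$ with the empirical $L^2$ norm of $X_1,\dots,X_{n/2}$. Let $\hat k$ be the least integer $k\ge\log^2n+n_0$ for which this class has a $\sqrt{k/n}$-net of at most $e^k$ elements. Let $G\subset\mathcal C^\sigma(L)$ be such a net. For measurability, nets are taken in a fixed countable subclass that is dense for pointwise convergence.

From the other observations, form $K=96\hat k+1$ disjoint blocks of size $\lfloor n/(2K)\rfloor$. Let $\mathrm{Med}(f,g)$ be the median of the block averages of

$$\delta_i\big[(1-f(X_i)/Y_i)^2-(1-g(X_i)/Y_i)^2\big].$$

We set

$$\widehat R\in\arg\min_{f\in G}\max_{g\in G}\mathrm{Med}(f,g),$$

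with $\widehat R=0$ if $K>n/2$.

## 3. Optimal almost complete convergence

The letters $c$ and $C$ stand for positive constants that do not depend on $n$, $\mu$ or $R$. The $\varepsilon_i$ are independent symmetric signs, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The space $\mathcal F$ has *type* $p\in[1,2]$ if, for some $T_p$ and all finite families $(x_i)$,

$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\le T_p\Big(\sum_i\|x_i\|^p\Big)^{1/p}.\tag{3.1}$$

Every space has type 1. We write $p_{\mathcal F}$ for the supremum of the types of $\mathcal F$.

Fix $d>0$, $A\ge1$, $L\ge2$ and $B\ge120$. Our assumptions are the following.

**(H1)** The compact set $S$ lies in the unit ball. For $0<h\le1$ it is covered by at most $N(h)$ closed balls of radius $h$ centred in $S$, where either **(H1a)** $N(h)=Ah^{-d}$ or **(H1b)** $N(h)=\exp(Ah^{-d})$.

**(H2)** $R\in\mathcal C^s(L)$.

**(H3)** $g_2\ge1/B$ and $g_4\le B$.

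**(H4)** Given $X$, the variables $\delta$ and $Y$ are independent, and $P(x):=\mathbb P(\delta=1\mid X=x)\ge1/B$.

If the small ball probabilities $\phi_x(h)=\mathbb P(\|X-x\|\le h)$ are at least $\phi(h)$ on $S$, then $1/\phi(h/2)$ balls suffice. Thus (H1a) covers the fractal designs of Ferraty and Vieu (2006). Condition (H1b) is the upper entropy bound of Meister (2016), which holds for Hölder balls of curves. We require no symmetry of the design, and no smoothness of $g_1$, $g_2$ or $P$ separately.

Given $p$, put $\kappa=1-1/p$ and $\alpha=1+d\kappa$. Under (H1a), define

$$s_*=\min(\sigma,\alpha),\qquad r_n=n^{-2s_*/(2s_*+d)}(\log n)^{2\iota d/(2s_*+d)},$$

where $\iota=1$ if $\sigma=\alpha$ and $\iota=0$ otherwise. Under (H1b), define

$$s_*=\begin{cases}\sigma&\text{if }p>1,\\1&\text{if }p=1,\end{cases}\qquad r_n=(\log n)^{-2s_*/d}.$$

**Theorem 1.** *Let $\mathcal F$ have type $p$, and assume (H1)–(H4). Even if up to $n_0$ of the pairs $(\delta_i,Y_i)$ are altered arbitrarily,*

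$$\mathbb P\Big(\mathcal E(\widehat R)>C\Big(r_n+\frac{n_0}n\Big)\Big)\le Ce^{-\log^2n}.$$

*In particular, $\mathcal E(\widehat R)=O(r_n)$ almost completely and in expectation when $n_0=O(nr_n)$.*

**Theorem 2.** *Let $\mathcal F$ have type $p$, and assume (H2)–(H4). Assume either (H1a) with $p=2$, or (H1b) with $p>1$. For a suitable deterministic $J$ and all $t\ge1$,*

$$\mathbb P\big(\mathcal E(\widetilde R)>t^2r_n\big)\le C/t .$$

The lower bounds already hold in the submodel

$$\delta=1,\qquad Y=R(X)\,\xi,\qquad R\in\mathcal R:=\{f\in\mathcal C^s(L):\tfrac12\le f\le\tfrac32\},\tag{M}$$

where $\log\xi\sim\mathcal N(3/2,1)$ is independent of $X$. Here $\mathbb E\xi^{-1}=\mathbb E\xi^{-2}=e^{-1}$ and $\mathbb E\xi^{-4}=e^2$. Hence $g_1/g_2=R$, and (H2)–(H4) hold.

**Theorem 3.** *Let $\mathcal F$ be infinite-dimensional, and define $r_n$ with $p=p_{\mathcal F}$. In each of the cases (H1a) and (H1b) there is a law $\mu$ satisfying (H1), depending on neither $n$ nor $s$, such that in model (M), for large $n$,*

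$$\inf_{\check R}\sup_{R\in\mathcal R}\mathbb P\big(\mathcal E(\check R)\ge c\,r_n\big)\ge\tfrac12 .$$

*The infimum is over all estimators, which may use $\mu$. In the single case (H1a) with $s>2=\alpha$, the bound is claimed without the logarithmic factor of $r_n$. Under (H1a), this law satisfies $\phi_x(h)\asymp h^d$ uniformly on its support.*

Let $\mathcal M_n$ be the minimax value of $\mathbb E\,\mathcal E(\check R)$ over all laws satisfying (H1)–(H4). We apply Theorem 1 with types tending to $p_{\mathcal F}$ and compare with Theorem 3. This gives the following classification.

**Corollary 1.** *Let $\mathcal F$ be infinite-dimensional, and let $p=p_{\mathcal F}$.*

1. *Under (H1a), $\mathcal M_n=n^{-2s_*/(2s_*+d)+o(1)}$. If $\mathcal F$ has type $p_{\mathcal F}$, then $\mathcal M_n\asymp r_n$, except possibly when $s>2=\alpha$.*
2. *Under (H1b), $\mathcal M_n\asymp r_n$.*
3. *The risk $\mathcal M_n$ is of smaller order than the Lipschitz rate, $n^{-2/(2+d)}$ or $(\log n)^{-2/d}$ respectively, if and only if $p_{\mathcal F}>1$.*

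The upper bounds rest on three lemmas. Write $N_j=N(2^{-j})$ and

$$Q_J(m)=2^{-J}\sum_{j=0}^J2^{-j(\sigma-1)}(N_j/m)^{\kappa}.$$

Points $x_1,\dots,x_m$ are *$t$-shattered* by a class if there are levels $u_i$ with the following property. For each $I\subset\{1,\dots,m\}$, some $f$ in the class has $f(x_i)\ge u_i+t$ for $i\in I$ and $f(x_i)\le u_i$ for $i\notin I$.

**Lemma 1.** *Every $f\in\mathcal C^\sigma(L)$ is within $L2^{-J\sigma}$ of an element of $\mathcal G_J$, uniformly on $S$.*

**Lemma 2.** *Assume (H1) and (3.1). If $m\ge2N_J$ points of $S$ are $t$-shattered by $\mathcal C^\sigma(L)$, then $t\le C(2^{-J\sigma}+Q_J(m))$.*

**Lemma 3.** *Assume (H1) and (3.1). For every finitely supported probability $\nu$ on $S$, the class $\mathcal C^\sigma(L)$ has a $C\sqrt{r_n}$-net in $L^2(\nu)$ with at most $\exp(Cnr_n)$ elements.*

The lower bound rests on two more. In both, $\mathcal F$ is infinite-dimensional, $p=p_{\mathcal F}$ and $1/p+1/q=1$.

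**Lemma 4.** *Let $\mathcal T_1,\mathcal T_2,\dots$ be disjoint finite sets. There are a constant $\Lambda$ and vectors $y_v,w_v$ of norm at most one, indexed by $v\in\bigcup_j\mathcal T_j$, with the following properties for each $j$.*

1. *For each $t\in\mathbb R^{\mathcal T_j}$ there is $\theta\in\mathcal F^*$ with $\|\theta\|\le\Lambda\|t\|_q$ and $\theta(y_v)=t_v$ for $v\in\mathcal T_j$. It vanishes on all the other vectors of both families.*
2. *If $p>1$, there is an operator $U_j:\mathcal F\to\ell_2(\mathcal T_j)$ with $\|U_j\|\le\Lambda$ that maps $w_v$ to the basis vector $e_v$ for $v\in\mathcal T_j$. It vanishes on all the other vectors of both families.*

**Lemma 5.** *There are an integer $b$ and a law $\mu$ satisfying (H1) with the following properties. Put $\rho=b^{-1/d}$ and $h_j=\rho^{j+1}$. Put $M_j=b^j$ under (H1a) and $M_j=2^{b^j}$ under (H1b).*

*For $J\ge2$, the support of $\mu$ splits into $M_J$ cells of equal mass. For every assignment of signs to these cells, some $f\in\mathcal C^s(C)$ equals $\pm\tau_J$ on each cell, with the assigned sign. Here $C$ does not depend on $J$, and $\tau_J\asymp h_J^{s_*}$. Under (H1a) with $s=\alpha\le2$, one may take $\tau_J=(J-1)h_J^s$. Under (H1a), $\phi_x(h)\asymp h^d$ on the support.*

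## 4. The rate of linear smoothers

A *linear smoother* has the form $\check R(x)=H_0(x)+\sum_iH_i(x)Y_i$, where the weights may depend on $X_1,\dots,X_n$ but not on the responses. The least squares versions of the kernel, nearest neighbour, local linear, local polynomial and kernel ridge estimators are linear smoothers when they are tuned without the responses. They are natural competitors in model (M), where $\mathbb E[Y\mid X]$ is a known multiple of $R(X)$.

Let $\mathcal L_n$ be the infimum over linear smoothers of $\sup\mathbb E\,\mathcal E(\check R)$ in model (M). The supremum is over $R\in\mathcal R$ and over $\mu$ satisfying (H1a). Let $\Delta_m$ be the supremum of the Banach–Mazur distances to Euclidean space of the subspaces of $\mathcal F$ of dimension at most $m$. John's theorem gives $\Delta_m\le\sqrt m$, so

$$\eta_{\mathcal F}:=\limsup_{m\to\infty}\frac{\log\Delta_m}{\log m}\in[0,\tfrac12].$$

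**Theorem 4.** *For every infinite-dimensional $\mathcal F$,*

$$\limsup_{n\to\infty}\frac{\log\mathcal L_n}{\log n}=-\frac{2s_{\rm lin}}{2s_{\rm lin}+d},\qquad s_{\rm lin}=\min\big\{s,\,2,\,1+d(\tfrac12-\eta_{\mathcal F})\big\}.$$

For $L^r$ one has $p_{\mathcal F}=\min(r,2)$ and, by Lewis (1978), $\eta_{\mathcal F}=|1/2-1/r|$. The space $C[0,1]$ contains $\ell_1$. This gives the table of Section 1. For instance, take $\mathcal F=L^4$ and $s=d=2$. The Lipschitz exponent is $1/2$, the best linear smoother has exponent $3/5$, and $\widetilde R$ has the optimal exponent $2/3$.

The proof links $\Delta_m$ to singular values, in the spirit of König et al. (1980). Let $\nu$ and $\pi$ be finitely supported probabilities on the unit balls of $\mathcal F$ and $\mathcal F^*$. Write $\lambda_1(\nu,\pi)\ge\lambda_2(\nu,\pi)\ge\cdots$ for the singular values of the matrix $\big(\sqrt{\nu(x)\pi(\theta)}\,\theta(x)\big)_{x,\theta}$.

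**Lemma 6.** *For all $\nu$, $\pi$ and $m$, we have $\sum_{k\le m}\lambda_k(\nu,\pi)\le3\Delta_{8m}$. For each $m$ there are $\pi$, and $\nu$ with at most $8m$ atoms, such that $\sum_{k\le m}\lambda_k(\nu,\pi)\ge\Delta_m/24$.*

## 5. Pointwise and uniform convergence

For Lipschitz operators, the pointwise bound of Chahad et al. (2017) is $h+\sqrt{\log n/(n\phi_x(h))}$. When $\phi_x(h)\asymp h^d$, its best value is of order $(\log n/n)^{1/(2+d)}$. No smoothness assumption improves this exponent in general.

**Theorem 5.** *Take model (M) with the law $\mu$ of Theorem 3. Let $S$ be its support, and let $\mathcal R_0$ consist of the elements of $\mathcal R$ that agree on $S$ with a continuous affine map. Under (H1a), for every $x\in S$, every estimator and all large $n$,*

$$\sup_{R\in\mathcal R_0}\mathbb P\big(|\check R(x)-R(x)|\ge cn^{-1/(2+d)}\big)\ge\tfrac14,$$

$$\sup_{R\in\mathcal R_0}\mathbb P\Big(\sup_S|\check R-R|\ge c(\log n/n)^{1/(2+d)}\Big)\ge\tfrac14 .$$

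*Under (H1b), both bounds hold with the threshold $c(\log n)^{-1/d}$.*

## 6. Conclusion and prospects

Under entropy conditions alone, differentiability improves the prediction error exactly when the space has nontrivial type. Smoothness beyond order two never improves the exponent. There is no gain in the worst-case pointwise or uniform error. The same rates hold for least squares regression, because the proofs of Theorems 1 and 2 use only (7.1) below.

Three limits should be kept in mind. Our rates are worst-case over designs, and a particular design may allow faster ones. A logarithmic gap remains when $s>2=\alpha$. Finally, Theorem 4 does not apply to smoothers weighted by $Y_i^{-2}$, although Theorems 3 and 5 do.

## 7. Appendix

Put $W=\delta Y^{-2}$, $V=\delta Y^{-1}$ and $\ell_f=Wf(X)^2-2Vf(X)$. Then $\delta(1-f(X)/Y)^2=\delta+\ell_f$. By (H3) and (H4),

$$\mathbb E[V\mid X]=R(X)\,\mathbb E[W\mid X],\qquad \mathbb E[W\mid X]\ge c,\qquad \mathbb E[W^2+V^2\mid X]\le C.\tag{7.1}$$

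Consequently,

$$\mathcal D(f):=\mathbb E(\ell_f-\ell_R)=\int Pg_2(f-R)^2d\mu\asymp\|f-R\|_\mu^2\asymp\mathcal E(f).$$

Under (H1a), put $\psi_J=2^{-Js_*}(J+1)^\iota$. Then

$$Q_J(N_J)=\sum_{j=0}^J2^{-j\sigma-(J-j)\alpha}\le C\psi_J.\tag{7.2}$$

**Proof of Lemma 1.** Take $a_z=f(z)$ and $\beta_{0,z}=Df(z)$. For $j\ge1$, take $\beta_{j,z}=Df(z)-Df(z')$, where $z'$ is the point of $Z_{j-1}$ nearest to $z$. Since $\|z-z'\|\le2^{1-j}$, the constraints in (2.1) hold. The slopes add up to $Df(z_J(x))$, so $g$ is the first-order Taylor polynomial of $f$ at $z_J(x)$. The remainder is at most $L2^{-J\sigma}$. ∎

**Proof of Lemma 2.** Pair the points within each cell of $z_J$. At most one point per cell is left over, so we obtain $k\ge m/4$ disjoint pairs $(x_i,x_i')$, with levels $(u_i,u_i')$. For every choice of signs, some $f$ satisfies

$$\varepsilon_i\big(f(x_i)-f(x_i')\big)\ge t+\varepsilon_i(u_i-u_i')\quad\text{for all }i.$$

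Sum over $i$, replace $f$ by its approximation from Lemma 1, and average over the signs. The intercepts cancel within each pair, which gives

$$kt\le2kL2^{-J\sigma}+2L\sum_{j=0}^J2^{-j(\sigma-1)}\sum_{z\in Z_j}\mathbb E\Big\|\sum_{i:\,z_j(x_i)=z}\varepsilon_i(x_i-x_i')\Big\|.$$

Let $k_z$ be the number of terms in the innermost sum. By (3.1), its expected norm is at most $T_p2^{1-J}k_z^{1/p}$. Hölder's inequality gives $\sum_zk_z^{1/p}\le N_j^\kappa k^{1/p}$. Dividing by $k$ proves the lemma. ∎

**Proof of Lemma 3.** Let $\mathrm{fat}(t)$ be the largest size of a $t$-shattered set. Theorem 1.3 of Rudelson and Vershynin (2006) states the following. If $\mathrm{fat}(at)\le\mathrm{fat}(t)/2$ for some $a>1$ and all $t>0$, then the $L^2(\nu)$ entropy at radius $t$ is at most $C_a\mathrm{fat}(ct)$, uniformly in $\nu$.

The theorem remains true with $\mathrm{fat}$ replaced by a continuous, strictly decreasing majorant $\Gamma$ satisfying $\Gamma(at)\le\Gamma(t)/2$. Indeed, adjoin to the class the box $\prod_{i\ge1}[0,\Gamma^{-1}(i)]$ on a disjoint copy of $\mathbb N$, and extend all functions by zero. No shattered set meets both domains, so the enlarged class has dimension exactly $\lfloor\Gamma(t)\rfloor$.

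For our class, $\mathrm{fat}(t)=0$ when $t>2L$. Under (H1a), Lemma 2 and (7.2) give $\mathrm{fat}(t)<2N_J$ whenever $t>C\psi_J$. We may therefore take

$$\Gamma(t)=C\big(t^{-1}\log^\iota(e+1/t)\big)^{d/s_*},$$

and $\Gamma(c\sqrt{r_n})\le Cnr_n$.

Under (H1b) with $p>1$, the inequality $m\ge2N_J2^{J/\kappa}$ implies $Q_J(m)\le C2^{-2J}$. With $p=1$, we always have $Q_J(m)\le C2^{-J}$. In both cases Lemma 2 allows $\Gamma(t)=Ct^{-1}\exp(Ct^{-d/s_*})$. For a large constant $C_1$, we get $\Gamma(cC_1\sqrt{r_n})\le Cn^{1/2}\le Cnr_n$. ∎

**Proof of Theorem 1.** Lemma 3 gives $\hat k\le C(nr_n+n_0)$. If $K>n/2$, then $\hat k\ge cn$ and the claim is trivial.

We use Theorem 11.2 of Györfi et al. (2002). For a uniformly bounded class and a sample of size $m$, it bounds the probability that some $f$ has $\|f\|_\mu>2\|f\|_m+t$ by $3\mathcal Ne^{-cmt^2}$. Here $\|\cdot\|_m$ is the empirical norm, and $\mathcal N$ bounds the empirical $L^2$ covering numbers at radius $\sqrt2\,t/24$. The theorem carries over from Euclidean space to $S$ by Borel isomorphism.

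Apply it to $\mathcal C^\sigma(L)-R$, with $t$ a large multiple of $\sqrt{r_n}$. By Lemma 3, outside an event of probability $3e^{-nr_n}$ there is $g^\circ\in G$ with

$$\mathcal D(g^\circ)\le C(r_n+\hat k/n).$$

Now condition on the first half of the sample, and consider the unaltered data. For $f,g\in G$, (7.1) gives $\mathrm{Var}(\ell_f-\ell_g)\le C(\mathcal D(f)+\mathcal D(g))$. By Chebyshev's inequality, with probability at least $7/8$ a given block average differs from $\mathcal D(f)-\mathcal D(g)$ by at most

$$\tfrac12\big(\mathcal D(f)+\mathcal D(g)\big)+C\hat k/n.\tag{7.3}$$

By Hoeffding's inequality, the probability that $K/4$ or more blocks fail is at most $e^{-K/32}\le e^{-3\hat k}$. The alterations affect at most $n_0<K/4$ further blocks. Hence, with probability at least $1-e^{-\hat k}$, the bound (7.3) holds for $\mathrm{Med}(f,g)$ for all pairs. On this event,

$$\tfrac12\mathcal D(\widehat R)-\tfrac32\mathcal D(g^\circ)-C\frac{\hat k}n\le\mathrm{Med}(\widehat R,g^\circ)\le\max_{g\in G}\mathrm{Med}(g^\circ,g)\le\tfrac32\mathcal D(g^\circ)+C\frac{\hat k}n .$$

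This proves the probability bound. The last assertion follows because that bound is summable and $\mathcal E(\widehat R)$ is bounded. ∎

**Proof of Theorem 2.** Put $e_n^2=2^{-2J\sigma}+N_J/n+Q_J(n)$. Let $g\in\mathcal G_J$ approximate $R$ as in Lemma 1, and put $\mathcal U_r=\{u\in\mathcal G_J-g:\|u\|_\mu\le r\}$. These functions are bounded on $S$ by a constant independent of $J$. We claim that, if $\mathbb E[\zeta^2\mid X]\le C$,

$$\mathbb E\sup_{u\in\mathcal U_r}\Big|\frac1n\sum_i\varepsilon_i\zeta_iu(X_i)\Big|\le C\big(r\sqrt{N_J/n}+Q_J(n)\big).\tag{7.4}$$

Let $\bar u$ and $\bar X$ be the conditional means of $u(X)$ and $X$ given $z_J(X)$. The functions $\bar u$ lie in a ball of radius $r$ of a subspace of $L^2(\mu)$ of dimension at most $N_J$. By Cauchy–Schwarz in an orthonormal basis, they contribute at most $Cr\sqrt{N_J/n}$.

The remainder is $u(X)-\bar u=\sum_j\beta_{j,z_j(X)}(X-\bar X)$, with $\|\beta_{j,z}\|\le4L2^{-j(\sigma-1)}$ and $\|X-\bar X\|\le2^{1-J}$. By (3.1), Jensen's inequality and Hölder's inequality,

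$$\sum_{z\in Z_j}\mathbb E\Big\|\sum_{i:\,z_j(X_i)=z}\varepsilon_i\zeta_i(X_i-\bar X_i)\Big\|\le C2^{-J}\sum_{z\in Z_j}\big(n\,\mu\{z_j=z\}\big)^{1/p}\le C2^{-J}n(N_j/n)^\kappa .$$

This proves (7.4).

We have $\ell_{g+u}-\ell_g=Wu^2+2(Wg-V)u$. Symmetrize, and apply the contraction principle to the maps $y\mapsto y^2/W_i$, which are $C$-Lipschitz on $|y|\le CW_i$. Terms with $W_i=0$ are dropped. Then use (7.4) with $\zeta=W$ and with $\zeta=Wg(X)-V$. Writing $\mathbb E_n$ for the empirical mean, we obtain

$$\mathbb E\sup_{u\in\mathcal U_r}\big|(\mathbb E_n-\mathbb E)(\ell_{g+u}-\ell_g)\big|\le C(re_n+e_n^2).$$

Suppose that $\|\widetilde R-g\|_\mu>r=te_n$. By convexity, some $u\in\mathcal U_r$ with $\|u\|_\mu=r$ has $\mathbb E_n(\ell_{g+u}-\ell_g)\le0$. The corresponding expectation is $\mathcal D(g+u)-\mathcal D(g)\ge cr^2-Ce_n^2$. For large $t$, Markov's inequality bounds the probability of this event by $C/t$.

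It remains to obtain $e_n^2\le Cr_n$. Under (H1a) with $p=2$, (7.2) gives $Q_J(n)\le C\psi_J\sqrt{N_J/n}$, and we take the least $J$ with $\psi_J^2\le N_J/n$. Under (H1b), we take the largest $J$ with $N_J\le\sqrt n$. Then $2^{-J}\asymp(\log n)^{-1/d}$ and $Q_J(n)\le Cn^{-\kappa/2}$. ∎

**Proof of Lemma 4.** We use two theorems about an infinite-dimensional space with supremal type $p$.

- For each $M$ there are vectors with $\frac12\|a\|_p\le\|\sum_{i\le M}a_iy_i\|\le\|a\|_p$ for all $a$ (Maurey and Pisier, 1976).
- If $p>1$, there is $\Lambda_0$ such that, for each $M$, there are operators $I:\ell_2^M\to\mathcal F$ and $I':\mathcal F\to\ell_2^M$ with $I'I=\mathrm{id}$, $\|I\|\le1$ and $\|I'\|\le\Lambda_0$ (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1982).

Following Mazur's construction of basic sequences, we choose finite-dimensional blocks $F_l\subset K_l$, where $\mathcal F=K_1\supset K_2\supset\cdots$ are closed subspaces of finite codimension. Once $F_l$ is chosen, we intersect $K_l$ with the kernels of finitely many almost norming functionals for $F_1+\dots+F_l$. This gives $K_{l+1}$ such that

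$$\|x\|\le2\|x+x'\|\qquad(x\in F_1+\dots+F_l,\ x'\in K_{l+1}).$$

On the span of all the blocks, the projection onto any one block then has norm at most 4.

The block $F_{2j-1}$ is spanned by Maurey–Pisier vectors $(y_v)_{v\in\mathcal T_j}$ in $K_{2j-1}$, which has the same types as $\mathcal F$. The Hahn–Banach theorem gives property 1 with constant 8.

If $p=1$, take $w_v=0$. Otherwise, consider the vectors $a\in\ell_2^M$ that satisfy $Ia\in K_{2j}$ and are orthogonal to $I'(F_1+\dots+F_{2j-1})$. They form a subspace whose codimension is bounded independently of $M$. For large $M$, choose an orthonormal family $(a_v)_{v\in\mathcal T_j}$ in it. Put $w_v=Ia_v$, let $F_{2j}$ be their span, and put $U_jx=(\langle I'x,a_v\rangle)_v$. Requiring also that $K_{2j+1}\subset\ker U_j$ gives property 2. ∎

**Proof of Lemma 5.** *The design.* Choose $b$ so that $\rho\le1/16$. Take a rooted tree whose level $\mathcal T_j$ has $M_j$ nodes for $j\ge1$, with equal branching within each level, and put $M_0=1$. For a branch $\omega=(\omega_j)_{j\ge1}$, put

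$$x(\omega)=\sum_{j\ge1}h_j\,(y_{\omega_j}+w_{\omega_j}).$$

Let $\mu$ be the law of $x(\omega)$ for a uniformly chosen branch. Its support is compact and lies in the unit ball. The cell of a node is the image of the branches through it.

A cell of level $j\ge0$ has diameter at most $4\sum_{i>j}h_i\le h_j$. If $h_j\le h\le\rho^j$, the support is covered by $M_j$ balls of radius $h$, and $b^j\le h^{-d}$. This proves (H1). By property 1 of Lemma 4, distinct cells of level $j$ are at least $h_j/\Lambda$ apart. So each has mass $1/M_j$, and $\phi_x(h)\asymp h^d$ under (H1a).

Fix signs $(\varepsilon_v)_{v\in\mathcal T_J}$. Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Put $\varphi(t)=t\chi(t)$. We write $|\cdot|$ for Euclidean norms.

*Linear functionals.* Apply property 1 with $t_v=M_J^{-\kappa}\varepsilon_v$, so that $\|t\|_q=1$. Then $f=\varphi\circ\theta$ belongs to $\mathcal C^s(C)$ and gives $\tau_J=h_JM_J^{-\kappa}$. This is of order $h_J^\alpha$ under (H1a). It equals $h_J$ whenever $p=1$.

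*Quadratic forms.* Let $p>1$. The derivatives of $\Psi(z)=\chi(|z|^2)\sum_v\varepsilon_vz_v^2$ are bounded in operator norm, independently of the dimension and of the signs. Put $f(x)=a^s\Psi(U_Jx/a)$, with $a=h_J$ if $s\le2$ and $a=1$ if $s>2$. Then $\|D^lf\|\le Ca^{s-l}$ for $l\le\lceil s\rceil$, which implies $f\in\mathcal C^s(C)$. Since $U_Jx(\omega)=h_Je_{\omega_J}$, we get $\tau_J=h_J^\sigma$.

One of these two constructions always gives $\tau_J\asymp h_J^{s_*}$.

*The critical case $s=\alpha\le2$.* Here $p>1$. Let $v\in\mathcal T_j$, with $1\le j<J$. Apply property 1 at level $J$, with $t_{v'}=b^{-(J-j)\kappa}\varepsilon_{v'}$ on the descendants $v'$ of $v$ and $t_{v'}=0$ elsewhere. We obtain $\theta_v$ with $\|\theta_v\|\le\Lambda$. Since $d\kappa=s-1$,

$$h_j^{s-1}\theta_v(x(\omega))=h_J^s\,\varepsilon_{\omega_J}\mathbf 1\{\omega_j=v\},\qquad|\theta_v(x(\omega))|\le h_J.\tag{7.5}$$

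Let $v_1,\dots,v_j=v$ be the path to $v$. Define

$$q_v(x)=\sum_{i\le j}\rho^{j-i}\big(|U_ix-h_ie_{v_i}|^2+\theta_{v_i}(x)^2\big),\qquad f_v=h_j^{s-1}\theta_v\,\chi(16q_v/h_j^2),$$

and $f=\sum_{1\le j<J}\sum_{v\in\mathcal T_j}f_v$. On the cell of $v$ we have $16q_v\le32h_J^2\le h_j^2$. By (7.5), $f(x(\omega))=(J-1)h_J^s\varepsilon_{\omega_J}$.

We now check the smoothness. The function $q_v$ is the squared Euclidean norm of a $2\Lambda$-Lipschitz affine map. On the support of $f_v$, both $|\theta_v(x)|$ and $|U_jx-h_je_v|$ are at most $h_j/\sqrt8$. Hence $\|D^lf_v\|\le Ch_j^{s-l}$ for $l\le2$, and the supports within one level are disjoint. It follows that $f$ and $Df$ are bounded. If $s<2$,

$$\|Df(x)-Df(x')\|\le C\sum_j\min\big(h_j^{s-1},h_j^{s-2}\|x-x'\|\big)\le C\|x-x'\|^{s-1}.$$

Let $s=2$. If $v'$ is a child of $v\in\mathcal T_j$, then $q_{v'}\ge\rho q_v$. So $16q_{v'}(x)\le2h_{j+1}^2$ implies $16q_v(x)\le2\rho h_j^2<h_j^2$, and $f_v$ is linear near $x$. By induction the same holds for every ancestor of $v'$. At any point, therefore, at most one term has a nonzero second derivative, and $\|D^2f\|\le C$. ∎

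**Proof of Theorem 3.** In model (M), the Kullback–Leibler divergence between the laws of the sample under $R$ and $R'$ is

$$\tfrac n2\|\log R-\log R'\|_\mu^2\le2n\|R-R'\|_\mu^2.\tag{7.6}$$

Take $\mu$ from Lemma 5, with the larger $\tau_J$ in the critical case. Let $J\ge2$ be the least integer with $n\tau_J^2\le M_J$. For a small constant $c_0$, the functions $1+c_0f$ belong to $\mathcal R$.

The Varshamov–Gilbert lemma provides at least $2^{M_J/8}$ of them whose squared distances are at least $c_0^2\tau_J^2/2$. By (7.6), their divergences are at most $8c_0^2M_J$. For small $c_0$ and large $n$, Fano's lemma shows that the error is at least $c\tau_J^2$ with probability at least $1/2$ under one of them. See Tsybakov (2009, Chapter 2) for both lemmas.

Under (H1a), minimality of $J$ gives $n\tau_J^2\asymp h_J^{-d}$, so $\tau_J^2$ has the stated order. Under (H1b), it gives $M_{J-1}\le n$. Hence $h_J\ge c(\log n)^{-1/d}$ and $\tau_J^2\ge cr_n$. ∎

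**Proof of Lemma 6.** We first show that every $\nu$ can be replaced by a probability $\nu'$ on at most $8m$ of its atoms such that

$$\lambda_k(\nu',\pi)\ge\lambda_k(\nu,\pi)/3\qquad(k\le m).\tag{7.7}$$

Put $\Phi(x)=(\sqrt{\pi(\theta)}\,\theta(x))_\theta$. The $\lambda_k^2$ are the eigenvalues of $\int\Phi\Phi^\top d\nu$. Let $\Pi$ project onto the first $m$ eigenvectors.

By Batson et al. (2012), a sum $\Sigma$ of positive rank-one matrices in dimension $l$ can be reweighted, with at most $4l$ nonzero weights, into a sum $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq9\Sigma$. Apply this to the second moment matrix of $(\Pi\Phi(x),1)$ under $\nu$. The last coordinate shows that the new total mass lies in $[1,9]$. Normalizing and using the min–max principle gives (7.7).

The atoms of $\nu'$ span a space with a Euclidean norm satisfying $|x|\le\|x\|\le\Delta_{8m}|x|$. So the matrix of $(\nu',\pi)$ is a product of two matrices with Hilbert–Schmidt norms at most $1$ and $\Delta_{8m}$. Its trace norm is at most $\Delta_{8m}$, and (7.7) gives the first claim.

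For the second claim, take a subspace $F$ of dimension at most $m$ whose distance to Euclidean space is at least $\Delta_m/2$. Let $(x_i)$ and $(\theta_j)$ be finite $1/2$-nets of the unit balls of $F$ and $F^*$. Let $\gamma$ be the least number for which $\theta_j(x_i)=\langle a_i,a_j'\rangle$ with $|a_i|\le1$ and $|a_j'|\le\gamma$.

After projecting, we may assume that the $a_i$ lie in the span of the $a_j'$. Then $x_i\mapsto a_i$ extends to a linear map $U$ on $F$. The net property gives $\|U\|\le2$ and $\|x\|\le2\gamma|Ux|$. Hence $\gamma\ge\Delta_m/8$.

By duality for the factorization norm (Lee et al., 2008), $\gamma$ is the maximum trace norm of $(\sqrt{\nu_i\pi_j}\,\theta_j(x_i))$ over probability vectors $\nu$ and $\pi$. This matrix has rank at most $m$. Extend the $\theta_j$ by Hahn–Banach and apply (7.7). ∎

**Proof of Theorem 4.** Write $\eta=\eta_{\mathcal F}$. As in Donoho et al. (1990), we use the fact that the average risk of a linear rule depends only on second moments.

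*Construction of a linear smoother.* We use a leave-one-out argument in the spirit of Forster and Warmuth (2002). Given $x_0,\dots,x_n$, let $\mathcal K$ be the closed convex hull of the matrices $(f(x_i)f(x_k))_{i,k}$ with $f\in\mathcal C^\sigma(L)$. Among matrices with zero diagonal, let $H$ minimize

$$\max_{\Sigma\in\mathcal K}\ \operatorname{tr}\big[(\mathrm{Id}-H)\Sigma(\mathrm{Id}-H)^\top\big]+\operatorname{tr}HH^\top.\tag{7.8}$$

By strong convexity, $H$ is unique, continuous in the points, and equivariant under their permutations. Put

$$\check R(x)=\sum_{i=1}^nH_{0i}(x,X_1,\dots,X_n)\,Y_i/\mathbb E\xi .$$

By exchangeability, $\mathbb E\|\check R-R\|_\mu^2$ is at most $C/(n+1)$ times the expected minimum of (7.8) at $n+1$ independent points with law $\mu$.

The minimax theorem lets us exchange the minimum and the maximum in (7.8). Fix $\Sigma$, and observe a centred Gaussian vector with covariance $\Sigma$ in standard Gaussian noise. The minimum over row $i$ of $H$ is the conditional variance $u_i\le L^2$ of coordinate $i$ given the other observations. Including observation $i$ lowers this variance to

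$$u_i/(1+u_i)=[\Sigma(\Sigma+\mathrm{Id})^{-1}]_{ii}.$$

The minimum over $H$ is therefore at most $(1+L^2)\operatorname{tr}\Sigma(\Sigma+\mathrm{Id})^{-1}$.

By continuity, we may assume that $\Sigma$ is the second moment matrix of a random $f\in\mathcal C^\sigma(L)$ taking finitely many values. Let $\nu$ be the empirical measure of the points, which lie in $S$. For every subspace $\mathcal V\subset L^2(\nu)$, splitting the eigenvalues at the index $\dim\mathcal V$ gives

$$\frac{\operatorname{tr}\Sigma(\Sigma+\mathrm{Id})^{-1}}{n+1}\le\frac{\dim\mathcal V}{n}+\mathbb E\operatorname{dist}_\nu(f,\mathcal V)^2.\tag{7.9}$$

*Choice of $\mathcal V$.* If $\eta<1/2$, fix $\eta'\in(\eta,1/2)$. Lemma 6 gives $\lambda_k\le Ck^{\eta'-1}$, so $\sum_{k>l}\lambda_k^2\le Cl^{2\eta'-1}$ for every pair of measures. If $\eta=1/2$, this tail bound holds with $\eta'=1/2$, because $\sum_k\lambda_k^2\le1$. Put $\alpha'=1+d(1/2-\eta')$.

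Expand $f$ as in Lemma 1, and consider a cell $\{z_j=z\}$ of positive mass. Apply the tail bound to the conditional law of $2^J(x-z_J(x))$ on this cell and to the law of $2^{j(\sigma-1)}\beta_{j,z}/(2L)$. Keep the first $l=\lceil2^{(J-j)d}\rceil$ singular functions, extended by zero outside the cell. Level $j$ then uses at most $2N_J$ functions. Summed over its cells, its mean squared residual is at most

$$C2^{-2J}2^{-2j(\sigma-1)}l^{2\eta'-1}\le C2^{-2j\sigma-2(J-j)\alpha'}\le C2^{-2J\min(\sigma,\alpha')}.$$

Let $\mathcal V$ be spanned by all these functions and by the indicators of the cells of level $J$. Then (7.9) is at most

$$C(J+1)^2\big(2^{Jd}/n+2^{-2J\min(\sigma,\alpha')}\big).$$

Optimizing in $J$ and letting $\eta'$ tend to $\eta$ proves the upper bound.

*Lower bound.* Theorem 3 suffices if $s_{\rm lin}=\sigma$ or $\eta=0$, since then $s_*\le s_{\rm lin}$. Otherwise, fix $0<\gamma<\eta$. For infinitely many $m$ we have $\Delta_m\ge m^{\eta-\gamma}$. For such $m$, take $(\nu,\pi)$ from the second claim of Lemma 6.

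By the first claim, $\sum_{k\le l}\lambda_k\le Cl^{\eta+\gamma}$. For $l=\lfloor cm^{(\eta-\gamma)/(\eta+\gamma)}\rfloor$ with $c$ small, this is at most half of $\sum_{k\le m}\lambda_k$. Hence

$$\lambda_l\ge m^{\eta-\gamma-1}/48 .$$

Let $\mu$ be the image of $\nu$ under multiplication by $h=(8m)^{-1/d}/2$. It has at most $(2h)^{-d}$ atoms and diameter at most $2h$, so it satisfies (H1a). Draw $R=1+c_0\varepsilon\,\varphi\circ\theta$, with $\theta\sim\pi$ and an independent sign $\varepsilon$.

For a suitable orthonormal system $\Phi=(\Phi_k)$ of $L^2(\mu)$, the function $R-1$ has uncorrelated centred coefficients. Their covariance matrix is $\Omega=\mathrm{diag}(c_0^2h^2\lambda_k^2)$, where zero entries are discarded. Given the design, the errors $Y_i/\mathbb E\xi-R(X_i)$ are uncorrelated with each other and with $R$. Their variances are at least some $u_0>0$. By the formula for the best affine predictor, every linear smoother has average risk

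$$\mathbb E\|\check R-R\|_\mu^2\ge\mathbb E\operatorname{tr}\Big(\Omega^{-1}+u_0^{-1}\sum_i\Phi(X_i)\Phi(X_i)^\top\Big)^{-1}\ge c\sum_k\min\Big(h^2\lambda_k^2,\frac1n\Big).$$

The second step is Jensen's inequality, as in Opper and Vivarelli (1999).

For $n=\lceil h^{-2}m^{2-2\eta+2\gamma}\rceil$, we obtain $\mathcal L_n\ge cl/n$. Let $m\to\infty$ and then $\gamma\to0$. The ratio $\log(l/n)/\log n$ tends to

$$\frac1{2/d+2-2\eta}-1=-\frac{2s_{\rm lin}}{2s_{\rm lin}+d}.\qquad∎$$

**Proof of Theorem 5.** For $v\in\mathcal T_J$, apply property 1 of Lemma 4 with $t=e_v$, and put $R_v=1+c_0\varphi\circ\theta$. On $S$ this equals $1+c_0\theta$, so $R_v\in\mathcal R_0$. Its value is $1+c_0h_J$ on the cell of $v$ and 1 on the other cells. By (7.6), any two of the $R_v$ and the constant 1 have divergence at most $4nc_0^2h_J^2/M_J$.

For the pointwise bound, take the least $J$ with $nh_J^2\le M_J$. Apply Le Cam's two-point bound to $1$ and $R_v$, where the cell of $v$ contains $x$. For the uniform bound, take the least $J$ with $nh_J^2\le M_J\log M_J$, and apply Fano's lemma to all the $R_v$. For small $c_0$, both arguments give an error of at least $c_0h_J/2$ with probability at least $1/4$. Minimality of $J$ gives the stated orders of $h_J$. ∎
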